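# The Limit of the Multiplicative Update for Convex Quadratic Programming Problems Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a convex quadratic programming problem with nonnegativity constraints has many optimal solutions, a convergent multiplicative update selects one of them. In this paper, we prove that it is PSPACE-hard to decide whether the limit of the update of Sha *et al.*, started from the all-one vector in $n$ variables, has maximum norm at most $2$ or at least $2^n$. This holds with or without the lower bound $\epsilon\le1/4$ of Katayama and Takahashi, and already for consistent nonnegative linear systems with rational, badly scaled data. It also holds for the EM (Richardson–Lucy) algorithm. Thus no selection principle solvable in polynomial time describes these limits, unless P = PSPACE. We also prove a positive result for the unmodified update with a nonnegative matrix and a negative linear term: the entropy projection of the $k$-th iterate onto the optimal set is within divergence $O(k^{-1/4})$ of the limit. The constant depends on the scaling of the data and the initial solution, but not on the condition number.

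## 1. Introduction

Convex problems with nonnegativity constraints often have more unknowns than data, for example in tomography and deblurring. The optimal solution is then typically not unique, and the answer depends on the algorithm. In this paper, we ask which solution a multiplicative update returns.

Sha *et al.* [1] derived a multiplicative update for quadratic programming (QP) problems from the work of Lee and Seung [2]. Katayama and Takahashi [3] found a gap in its convergence proof, imposed a lower bound $\epsilon$ on the variables, and proved global convergence for strictly convex objective functions. They left the case without strict convexity as a future problem.

For nonnegative data, the update of Sha *et al.* is the image space reconstruction algorithm (ISRA) [4]. Its counterpart for Poisson data is the EM, or Richardson–Lucy, algorithm (EMML) [5]. Both converge without strict convexity [5, 6, 7], but the convergence theorems do not identify the limit. A third update, known as SMART, converges to the solution closest to the initial one in relative entropy [8, 9]. Byrne [10] points out that no corresponding description is known for EMML. For related gradient methods, finite step sizes can destroy such a description [11], or replace the initial solution in it by a quantity depending on the whole trajectory [12]. These results leave open that some other tractable principle describes the limit.

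We prove that there is none for the updates of [1] and [3], ISRA or EMML, unless P = PSPACE. Even the order of magnitude of the limit is PSPACE-hard to determine. The hard instances are badly scaled. We also show that for well-scaled data the limit of ISRA is approximately determined after polynomially many iterations, however ill-conditioned the problem is.

The closest hardness results concern the simplex method [13] and online gradient descent [14], which use pivoting decisions or a changing loss function. Our instances iterate one analytic map for one convex objective function, and no constraint ever becomes active. We borrow two ideas: evaluating a quantified formula by a layered differential equation [15], and embedding a circuit in a QP problem through geometrically decreasing weights [16].

## 2. Multiplicative Updates and Entropy Projection

We consider the problem

$$\text{minimize }\ F(\mathbf v)=\tfrac12\mathbf v^{\mathrm T}\mathbf A\mathbf v+\mathbf b^{\mathrm T}\mathbf v\quad\text{subject to }\ \mathbf v\ge\mathbf 0\tag{1}$$

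where $\mathbf A\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite. Let $\mathbf A^+$ and $\mathbf A^-$ be its entrywise positive and negative parts. The update studied in [3] is

$$v_i^{k+1}=\max\left(\epsilon,\ \frac{-b_i+\sqrt{b_i^2+4(\mathbf A^+\mathbf v^k)_i(\mathbf A^-\mathbf v^k)_i}}{2(\mathbf A^+\mathbf v^k)_i}\,v_i^k\right),\tag{2}$$

and $\epsilon=0$ gives the update of [1]. All QP problems in this paper satisfy the following assumption.

**Assumption 1** *The entries of $\mathbf A$ are nonnegative, its diagonal is positive, and $\mathbf c=-\mathbf b>\mathbf 0$.*

The set $S$ of optimal solutions is then nonempty, convex and compact, and (2) with $\epsilon=0$ becomes ISRA:

$$v_i^{k+1}=v_i^k\,c_i/(\mathbf A\mathbf v^k)_i.\tag{3}$$

For $\mathbf v>\mathbf 0$ we define the divergence and the entropy projection by

$$D(\mathbf u,\mathbf v)=\sum_ic_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big),\qquad\Pi(\mathbf v)=\arg\min_{\mathbf u\in S}D(\mathbf u,\mathbf v),$$

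and we extend $D$ to zero entries in the usual way.

Let $\mathbf B$ be a nonnegative $m\times n$ matrix with no zero row or column, and let $\boldsymbol\omega>\mathbf 0$ be a vector of row weights. The least squares problem for $\mathbf B\mathbf v=\mathbf 1$ is (1) with $\mathbf A=\mathbf B^{\mathrm T}\mathrm{diag}(\boldsymbol\omega)\mathbf B$ and $\mathbf c=\mathbf B^{\mathrm T}\boldsymbol\omega$. Put $\pi_{ij}=\omega_iB_{ij}/c_j$, so that $\sum_i\pi_{ij}=1$, and consider

$$v_j^{k+1}=v_j^k\Big(\sum_i\pi_{ij}\,(\mathbf B\mathbf v^k)_i^{\kappa}\Big)^{-1/\kappa}.\tag{4}$$

For $\kappa=1$ this is (3). For $\kappa=-1$ it is EMML applied to $\mathrm{diag}(\boldsymbol\omega)\mathbf B\mathbf v=\boldsymbol\omega$. For $\kappa=0$, where the power mean is read as a geometric mean, it is SMART.

**Theorem 1 ([8, 9])** If $\mathbf B\mathbf v=\mathbf 1$ has a nonnegative solution, then SMART converges to $\Pi(\mathbf v^0)$ from every $\mathbf v^0>\mathbf 0$.

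To see what changes when $\kappa\ne0$, consider $p+r=1$, $q+r=1$ with equal weights. A positive solution is determined by $J=\log(r^2/(pq))$, and $\Pi$ preserves $J$. Let $e_1,e_2$ be the logarithms of the two left-hand sides. One step of (4) changes $J$ by

$$-\frac2\kappa\log\cosh\frac{\kappa(e_1-e_2)}2.\tag{5}$$

The sign of (5) is fixed, so every imbalance between the two equations leaves a permanent trace in the limit. We will use this trace to record the result of a long computation.

## 3. The Selected Solution and Its Complexity

Deciding the truth of a quantified Boolean formula is PSPACE-complete [17]. Our main result is the following reduction.

**Theorem 2** Fix a real number $\kappa\ne0$. There is a polynomial-time algorithm which, given a quantified Boolean formula $\Psi$, outputs a rational nonnegative matrix $\mathbf B$ with $n$ columns and rational weights $\boldsymbol\omega>\mathbf 0$ such that the sequence generated by (4) from $\mathbf v^0=\mathbf 1$ has the following properties.

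1. It satisfies $\mathbf v^k\ge\frac14\mathbf 1$ for all $k$ and converges to a solution $\mathbf v^\infty$ of $\mathbf B\mathbf v=\mathbf 1$.
2. If $\Psi$ is false, then $\|\mathbf v^\infty\|_\infty\le2$.
3. If $\Psi$ is true, then $v_n^\infty\ge2^n$.

The proof is given in Section 4. By the first property, a lower bound $\epsilon\le1/4$ does not alter the sequence. Taking $\kappa=1$, we obtain the next statement.

**Corollary 1** Fix $\epsilon\in[0,1/4]$. Consider rational convex problems (1) which satisfy Assumption 1 and on which (2) converges from $\mathbf v^0=\mathbf 1$ to an optimal solution. It is PSPACE-hard to distinguish those with $\|\mathbf v^\infty\|_\infty\le2$ from those with $\|\mathbf v^\infty\|_\infty\ge2^n$.

Hence, unless P = PSPACE, the limit cannot be described by any auxiliary optimization problem that is solvable to constant accuracy in polynomial time.

The numbers in Theorem 2 have polynomial length but exponentially different magnitudes. In particular, the weight $c_n$ is exponentially small. The next theorem shows that scaling matters.

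**Theorem 3** Let Assumption 1 hold, let $\mathbf v^0>\mathbf 0$, and let $F^*$ be the optimal value of (1). Put

$$W=\max_i\frac{A_{ii}}{c_i^2},\qquad M=-2F^*,\qquad R=\max_{\mathbf u\in S}D(\mathbf u,\mathbf v^0)+2\big(F(\mathbf v^0)-F^*\big).$$

Then the limit $\mathbf v^\infty$ of (3) satisfies, for every $k\ge1$,

$$D\big(\mathbf v^\infty,\Pi(\mathbf v^k)\big)\le52\,(R+M)(1+WR)^{3/4}\,k^{-1/4}.$$

The proof is given in Section 5. Every $\mathbf u\in S$ has $\mathbf c^{\mathrm T}\mathbf u=M$, so Pinsker's inequality bounds $\sum_ic_i|v_i^\infty-\Pi(\mathbf v^k)_i|$ by the square root of $2M$ times this divergence.

For example, let the entries of $\mathbf A$ and $\mathbf c$ be integers at most $N$, and let $\mathbf v^0=\mathbf 1$. Then $S\subset[0,N]^n$, and $W,M,R$ are polynomially bounded in $n$ and $N$. A number of iterations polynomial in $n$, $N$ and $1/\delta$, followed by one entropy projection, therefore gives $\mathbf v^\infty$ within $\ell_1$ distance $\delta$. No lower bound on the nonzero eigenvalues of $\mathbf A$ is needed.

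## 4. Proof of Theorem 2

We will establish three facts.

(i) A feed-forward network of continuous-time signals emits a pulse exactly when $\Psi$ is true (Lemmas 1 and 2).

(ii) A slowly driven cascade of small copies of (4) follows this network and records the pulse, even under small summable perturbations (Lemmas 3–6).

(iii) With suitable weights, (4) is such a perturbed cascade (Lemma 7).

Let $\ell$ be the length of $\Psi$. By padding, we may assume that $\ell$ is large. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\kappa$. A positive number is called *moderate* if its logarithm is bounded above by a polynomial in $\ell$ that depends only on $\kappa$.

A *network* is a list of signals on $t\ge0$, each obtained from input signals and earlier signals by a gate with rational parameters. We first allow three gates: linear combination, absolute value, and the *filter* $f'=\mu(\gamma-f)$, $f(0)=0$, with input $\gamma$ and rate $\mu>0$. The first two also give maxima and minima. Let $\Lambda(t)=\max(0,1-|t|)$, and let $y\in\{0,1\}$ be the truth value of $\Psi$.

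**Lemma 1** One can construct in polynomial time a positive integer $t^*$ and a network, with input signals $1$ and $\tau(t)=\min(t,t^*+2)$, whose last signal is $y\Lambda(t-t^*)$.

*Proof:* We may assume that $\Psi=\forall a_N\exists a_{N-1}\cdots\forall a_2\exists a_1\,\varphi$, with $\varphi$ a Boolean formula. For $0\le i<2^N$, let $y_{0,i}$ be the value of $\varphi$ at the binary digits of $i$, where $a_1$ is the least significant digit. Put

$$y_{j+1,i}=1-\max(y_{j,2i},y_{j,2i+1}).$$

Then $y_{N,0}=y$. For $0\le i<2^{N-j}$, define

$$t_{j,i}=100\big(2^j(i+1)-1\big)+2j+1,\qquad t^*=t_{N,0}.$$

We construct $P_j(t)=\sum_iy_{j,i}\Lambda(t-t_{j,i})$ for $j=0,\dots,N$.

For fixed $j$, the times $t_{j,i}$ form an arithmetic progression with $2^{N-j}$ terms and difference $d_j=100\cdot2^j$. Folding the line at its midpoint reduces the distance to this progression to the distance to one with half as many terms. Hence $O(N)$ gates compute its distance from $\tau(t)$, and therefore the signal $w_j(t)=\sum_i\Lambda(t-t_{j,i})$.

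Put $u_N=\tau$ and, for $l=N,\dots,1$,

$$a_l=\min\big(1,\max(0,u_l-100\cdot2^{l-1}+1)\big),\qquad u_{l-1}=u_l-100\cdot2^{l-1}a_l.$$

When $|t-t_{0,i}|\le1$, the $a_l$ are the digits of $i$. Evaluating $\varphi$ with $\min$, $\max$ and $u\mapsto1-u$ gives $P_0=\min(w_0,\varphi)$.

Given $P_j$, pass it through a filter with rate $\mu=2/d_j$ and divide by $\mu$. The result is

$$z(t)=\int_0^te^{-\mu(t-u)}P_j(u)\,du.$$

Suppose that $|t-t_{j+1,i}|\le1$. Since $t_{j+1,i}=t_{j,2i+1}+2$, the pulses of $P_j$ with index at most $2i+1$ have ended, and the others have not begun. The pulse with index $2i+1-a$ contributes $y_{j,2i+1-a}$ times a number in $[e^{-2a-0.08},e^{-2a}]$.

If $y_{j+1,i}=0$, it follows that $z(t)\ge e^{-2.08}>1/10$. Otherwise $z(t)\le\sum_{a\ge2}e^{-2a}<1/20$. Therefore $P_{j+1}=\min(w_{j+1},\max(0,2-20z))$. □

The update will imitate the following gates, in which $l<j$:

- (G1) $f_j=-\sum_l\beta_lf_l$, with all $\beta_l\ge0$;
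- (G2) $f_j=-f_l^2$;
- (G3) $f_j'=\mu(1+f_j)(\gamma-f_j)$, $f_j(0)=0$, where $\gamma$ is $-f_l$ or a constant.

Every signal of a network built from these gates alone vanishes at $t=0$. Put $\vartheta=2^{-2^\ell}$.

**Lemma 2** Fix a constant $\sigma\in(0,1/4]$. One can construct in polynomial time a positive integer $T$ and a network of gates (G1)–(G3) whose signals and constants $\gamma$ lie in $[-\sigma,\sigma]$. Its last gate is of type (G3) with $\mu=1$, and the input $\gamma$ and output $f$ of that gate satisfy:

(a) $0\le f(t)\le\vartheta+e^{T-t}$ for $t\ge T$;

(b) if $y=0$, then $\gamma(t),f(t)\in[0,\vartheta]$ for all $t$;

(c) if $y=1$, then $f(t)\ge1/T$ for some $t\le T$.

*Proof:* Absolute values and filters are 1-Lipschitz for both the supremum distance and the $L^1$ distance. In a network of polynomial description length made of these and linear gates, errors are therefore amplified by at most a moderate factor, over the whole half-line. Moderately bounded inputs also give moderately bounded signals.

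Append a filter of rate 100 to the network of Lemma 1. Its output $o$ is within $1/100$ of $y\Lambda(t-t^*)$, since this function is 1-Lipschitz and vanishes at $0$. We now make three replacements in turn, each changing $o$ by at most $1/300$.

First, replace $\tau$ by $\min(t^*+2,(1-e^{-\mu t})/\mu)$, which is obtained from the constant 1 by a slow filter. The error in $\tau$ is at most $\mu(t^*+2)^2/2$.

Second, replace the constant 1 by the output $1-e^{-\mu t}$ of a fast filter. The $L^1$ error is $1/\mu$, and the last filter turns an $L^1$ error into a uniform error at most 100 times as large. The constant 1 is now used only as the input of one filter.

Third, let $Z$ be a moderate integer exceeding the magnitudes of all signals by at least 1. We approximate the absolute values and filters on inputs bounded by $Z$.

- Replace $|u|$ by $u\,P^{\circ a}(u/Z)$, where $P^{\circ a}$ is the $a$-th iterate of the odd polynomial $P(u)=(3u-u^3)/2$. This polynomial maps $[0,1]$ into itself. It satisfies $P(u)\ge11u/8$ on $[0,1/2]$ and $1-P(u)\le\frac34(1-u)$ on $[1/2,1]$. Thus $a=O(\log(Z/\xi))$ gives error at most $\xi$. Products are formed by $4uv=(u+v)^2-(u-v)^2$.
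- Replace each filter by $f'=\mu(1+\lambda f)(\gamma-f)$ with $0<\lambda<1/Z$. Its solution stays in $[-Z,Z]$, so it is the output of the original filter with the input changed by at most $2\lambda Z^2$.

Suitable moderate values of $1/\xi$ and $1/\lambda$ give the required accuracy and, by induction along the network, keep the inputs of the replaced gates in $[-Z,Z]$. All signals, including the new ones, have a moderate bound independent of $\lambda$. We now have $|o-y\Lambda(t-t^*)|\le1/50$.

Next apply $Q(u)=2u^2-u^4$ to $o$, $\ell$ times in succession. The map $Q$ sends $[-9/8,9/8]$ into $[0,1]$ and $[7/8,9/8]$ into $[7/8,1]$, and $2Q(u)\le(2u)^2$. Hence the result lies in $[0,1]$. It is at most $\vartheta$ if $y=0$ or $t\ge t^*+1$. It is at least $7/8$ if $y=1$ and $|t-t^*|\le1/10$.

Pass this signal through one more modified filter, with $\mu=1$. If $y=1$, the output reaches $1/8$, because on the last-mentioned interval its derivative is at least $3/4$ until it does so.

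Finally, take $\lambda$ small enough and multiply all signals by $\lambda$, so that they lie in $[-\sigma,\sigma]$. The modified filters become gates (G3), and each square becomes (G2) followed by (G1). The sign restrictions are met by inserting gates $f_j=-f_l$. Any moderate integer $T\ge\max(t^*+2,8/\lambda)$ gives (b) and (c). It also gives (a), since $f'\le-(f-\vartheta)$ whenever $t\ge T$ and $f>\vartheta$. □

We now define two kinds of *units*. Each has its own variables and its own *rows*. A row is an affine function, with coefficients in $[0,1]$, of the variables of that unit and earlier units. All variables start at 1.

A *linear unit* has one variable $x$, a rate $\alpha>0$, and a target $g$ that is affine in earlier variables. Its row and its recursion are

$$s=1+\alpha(x-g),\qquad x^{k+1}=e^{\zeta^k}x^k/s^k.\tag{6}$$

A *squaring unit* has variables $p,q,r$ and takes two earlier variables $x,\bar x$ as inputs. Its rows and its recursion are

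$$s_1=\frac{p+r+2\bar x}4,\qquad s_2=\frac{q+r+2x}4,$$

$$p^{k+1}=\frac{e^{\zeta_p^k}p^k}{s_1^k},\qquad q^{k+1}=\frac{e^{\zeta_q^k}q^k}{s_2^k},\qquad r^{k+1}=e^{\zeta_r^k}r^k\Big(\frac{(s_1^k)^\kappa+(s_2^k)^\kappa}2\Big)^{-1/\kappa}.\tag{7}$$

The numbers $\zeta^k$ are perturbations. In the rest of this section, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are norms of sequences indexed by $k\ge0$, and $\Delta x^k=x^{k+1}-x^k$. A *$\delta$-orbit* is a solution of these recursions in which every perturbation sequence has $\|\zeta\|_1\le\delta$.

**Lemma 3** In (6), suppose that $G\ge2$, $\alpha G\le1/4$, $g^k\in[1/2,G]$ for all $k$, and $\|\zeta\|_1\le\delta\le1/10$. Put $d=x-g$. Then $2/5\le x^k\le2G$ and, in either norm,

$$\alpha\|d\|\le4\big(|d^0|+\|\Delta g\|+4G\delta\big),\qquad\|\Delta x\|\le4G\big(\alpha\|d\|+\delta\big).$$

*Proof:* The reciprocal $z=1/x$ satisfies

$$z^{k+1}=e^{-\zeta^k}\big((1-\alpha g^k)z^k+\alpha\big).\tag{8}$$

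The expression in parentheses is a convex combination of $z^k$ and $1/g^k$. Hence $e^{-\delta}/2\le x^k\le e^\delta G$, and $x^k/s^k$ lies between $x^k$ and $g^k$.

We have $x/s-g=(1-\alpha x/s)d$ and $\alpha/4\le\alpha x/s\le1$. Therefore

$$|d^{k+1}|\le(1-\alpha/4)|d^k|+|\Delta g^k|+4G|\zeta^k|,$$

which gives the first inequality. The second follows from $x/s-x=-\alpha d\,x/s$. □

For a squaring unit, put

$$e_i=\log s_i,\qquad|e|=\max(|e_1|,|e_2|),\qquad J=\log\frac{r^2}{pq},\qquad\chi=|e|+|x+\bar x-2|.$$

**Lemma 4** There are constants $\sigma\in(0,1/4]$ and $\sigma_1>0$ with the following property. Consider a $\delta$-orbit of (7) whose inputs start at 1 and stay in $[1-2\sigma,1+2\sigma]$. Put

$$U=\|\Delta x\|_\infty+\|\Delta\bar x\|_\infty+\delta,\qquad V=\|\Delta x\|_1+\|\Delta\bar x\|_1+\delta,$$

and suppose that $U(1+V)\le\sigma_1$. Then $p,q,r$ stay in $[1/2,2]$. Each of the sequences $|e|,\Delta p,\Delta q,\Delta r$ has supremum norm at most $CU$ and $\ell_1$ norm at most $CV$. Moreover, $\|J\|_\infty\le CU(1+V)$ and, at every step, with $u=x-1$,

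$$(p,q,r)=\big((1+u)^2,(1-u)^2,1-u^2\big)+\frac J4(-1,-1,1)+O\big(J^2+|uJ|+\chi\big).\tag{9}$$

*Proof:* The map $(p,q,r,x,\bar x)\mapsto(e_1,e_2,J,u,x+\bar x-2)$ has an invertible derivative at the all-one point, so it has a smooth local inverse. When $e_1=e_2=J=x+\bar x-2=0$, substitution shows that $(p,q,r)$ is the first term of (9). At the origin, the derivative of $(p,q,r)$ with respect to $J$ is $(-1,-1,1)/4$. Taylor's theorem gives (9) in a ball of some constant radius $\sigma_0<1/2$ about the all-one point.

In this ball, an unperturbed step changes $(p,q,r)$ by

$$-\big(e_1,\ e_2,\ (e_1+e_2)/2\big)+O(\sigma_0|e|).$$

With the inputs fixed, it sends $(e_1,e_2)$ to $(5e_1-e_2,\,5e_2-e_1)/8+O(\sigma_0|e|)$. For small $\sigma_0$ we therefore have

$$|e^{k+1}|\le\tfrac45|e^k|+C\big(|\Delta x^k|+|\Delta\bar x^k|+|\zeta_p^k|+|\zeta_q^k|+|\zeta_r^k|\big).$$

Since $e^0=0$, the bounds on $|e|,\Delta p,\Delta q,\Delta r$ hold as long as the orbit stays in the ball. By (7), $\Delta J^k$ equals (5) plus $2\zeta_r^k-\zeta_p^k-\zeta_q^k$. Thus $|J|\le C\sum_k|e^k|^2+4\delta\le CU(1+V)$ during that time.

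By (9), the orbit is then within $C(\sigma+\sigma_1)$ of the all-one point, and its next step has length at most $C\sigma_1$. For small $\sigma$ and $\sigma_1$, it never leaves the ball. □

Take the network of Lemma 2 with this $\sigma$, and append one gate (G2) applied to its output $f$. Let $\beta\ge1$ be a moderate integer bounding all of its numbers $\sum_l\beta_l$, $\mu$ and $1/\mu$. Let $h$ be a small negative power of 4, and put $\delta=h^3$. We represent each signal $f_j$ by a variable $x_j$ as follows.

- For (G1), use a linear unit with $\alpha=1/(8\beta)$ and $g=1-\sum_l\beta_l(x_l-1)$.
- For (G2), use a linear unit $\bar x$ with $\alpha=1/8$ and $g=2-x_l$, followed by a squaring unit with inputs $x_l,\bar x$. Set $x_j=r$.
- For (G3), use a linear unit with $\alpha=h\mu$, and with $g=2-x_l$ or the constant $g=1+\gamma$.

All row coefficients lie in $[0,1]$. Below, "for small $h$" means "whenever $1/h$ exceeds a suitable moderate number".

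**Lemma 5** There is a moderate $L$, independent of $h$, such that for small $h$ every $\delta$-orbit satisfies

$$|x_j^k-1-f_j(kh)|\le L^{3j}h\ \ (k\ge0),\qquad\|\Delta x_j\|_\infty\le L^jh,\qquad\|\Delta x_j\|_1\le L^j.$$

All variables stay in $[1/2,2]$ and converge. Each row belonging to gate $j$ satisfies $\|s-1\|_\infty\le1/2$ and $\|s-1\|_1\le L^j$.

*Proof:* Let $L$ be a sufficiently large constant times $\beta^2$. The gate equations give $|f_j'|\le L^j$. We use induction on $j$. For small $h$, the induction hypothesis puts the target of the next linear unit in $[1/2,2]$, so Lemma 3 applies with $G=2$.

For (G1), we have $d^0=0$, $\|\Delta g\|_\infty\le\beta L^{j-1}h$ and $\|\Delta g\|_1\le\beta L^{j-1}$. Lemma 3 gives the bounds on $\Delta x_j$ and on $s-1=\alpha d$. The approximation error is at most

$$\beta L^{3(j-1)}h+\|d\|_\infty\le C\beta^2L^{3(j-1)}h.$$

For (G2), Lemma 3 shows that $\Delta\bar x$ and $x_l+\bar x-2$ have supremum norm at most $CL^{j-1}h$ and $\ell_1$ norm at most $CL^{j-1}$. Lemma 4 applies with $U\le CL^{j-1}h$ and $V\le CL^{j-1}$, and gives the bounds on increments and rows. By (9), the approximation error is at most $C(L^{3(j-1)}+L^{2j})h$.

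For (G3), $|d^k|\le C$ and $\alpha\le\beta h$ give $\|\Delta x_j\|_\infty\le C\beta h$. The $\ell_1$ bounds follow from Lemma 3. The function $\tilde z=1/(1+f_j)$ solves

$$\tilde z'=\mu\big(1-(1+\gamma)\tilde z\big),$$

and (8) is a perturbed Euler scheme for this equation. Since $|\tilde z''|\le C\mu(L^{j-1}+\beta)$, the error $E^k=|1/x_j^k-\tilde z(kh)|$ satisfies

$$E^{k+1}\le(1-h\mu/2)E^k+C\mu h^2\big(L^{3(j-1)}+\beta\big)+C\delta,\qquad E^0=0.$$

Hence $E^k\le C(L^{3(j-1)}+\beta)h$ for all $k$.

In each case the claimed bounds follow from the choice of $L$. The variables converge because their increments are summable. □

Let $p,q,r$ now be the variables of the last squaring unit, and $x,\bar x$ its inputs. Put $\rho=r$ if $\kappa>0$, and $\rho=(p+q)/2$ if $\kappa<0$. We add a final linear unit, with variable $x_{\rm out}$, given by

$$\alpha=h^8,\qquad g=1+h^{-3/2}(1-\rho).$$

Its row coefficients also lie in $[0,1]$. Let $n-1$ be the total number of variables, which does not depend on $h$.

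**Lemma 6** For some $h$ with $1/h$ moderate, and likewise for any smaller such choice once $\ell$ is large, every $\delta$-orbit has the following properties. All rows satisfy $\|s-1\|_\infty\le1/2$ and $\|s-1\|_1\le h^{-2}$. The variable $x_{\rm out}$ stays at least $2/5$ and converges. Its limit is at most $2$ if $y=0$, and at least $2^n$ if $y=1$.

*Proof:* We write $K$ for moderate numbers independent of $h$. Since $1/h$ is moderate, $\vartheta\le h$ for large $\ell$. Put $H=-\mathrm{sign}(\kappa)J$. Then

$$H^k=\frac2{|\kappa|}\sum_{l<k}\log\cosh\frac{\kappa(e_1^l-e_2^l)}2+O(\delta).\tag{10}$$

Lemmas 3–5 give $\|H\|_\infty\le Kh$ and $\|\chi\|_1\le K$, and $H^k$ has a limit $H^\infty$.

Suppose that $y=0$. By Lemma 2(b) and Lemma 5, both $x$ and its target stay within $Kh$ of 1. The rate of $x$ is $h$, so Lemma 3 gives $\|\Delta x\|_\infty\le Kh^2$, and then $\|\Delta\bar x\|_\infty\le Kh^2$. Lemma 4 yields

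$$|H^\infty|\le Kh^2.\tag{11}$$

Suppose that $y=1$. By Lemma 2(c), Lemma 5 and (9), we have $\log(p^k/q^k)\ge3/T$ for some $k\le2T/h$. Also

$$\log(p^k/q^k)=-\sum_{l<k}(e_1^l-e_2^l)+O(\delta).$$

The Cauchy–Schwarz inequality gives $\sum_{l<k}(e_1^l-e_2^l)^2\ge2h/T^3$. Since $\log\cosh u\ge u^2/4$ for $|u|\le1$, (10) yields

$$H^\infty\ge h/K.\tag{12}$$

It remains to examine the final unit. For $k\ge h^{-2}$, Lemma 2(a) and Lemma 5 give $|x^k-1|\le Kh$. Thus (9) implies

$$g^k=1+\tfrac14h^{-3/2}H^k+O\big(Kh^{1/2}+h^{-3/2}\chi^k\big)\qquad(k\ge h^{-2}).\tag{13}$$

Let $\hat g=\max(g,1/2)$. Since $H^k\ge-C\delta$, (13) gives $\hat g^k-g^k\le Ch^{-3/2}\chi^k$ for $k\ge h^{-2}$. For every $k$, we have $\hat g^k-g^k\le h^{-3/2}$ and $\hat g^k\le h^{-2}$. Hence $\|\hat g-g\|_1\le h^{-4}$ for small $h$.

Replacing $g$ by $\hat g$ in (6) changes $\log s$ by a sequence of $\ell_1$ norm at most $2\alpha h^{-4}\le\delta$. We absorb this change into $\zeta$, and apply Lemma 3 with target $\hat g$, with $G=h^{-2}$, and with $2\delta$ in place of $\delta$. Since $\|\Delta\hat g\|_1\le Kh^{-3/2}$, this proves the bounds on the final row and the lower bound on $x_{\rm out}$. It also shows that $x_{\rm out}^k-\hat g^k\to0$. By (13),

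$$\lim_{k\to\infty}x_{\rm out}^k=1+\tfrac14h^{-3/2}H^\infty+O(Kh^{1/2}).$$

For small $h$, the claim follows from (11) and (12). □

We can now define $\mathbf B$ and $\boldsymbol\omega$. Add a unit number 0 with one variable $x_0$ and the row $s=x_0$. Multiply the constant term of every other row by $x_0$. The rows become $m$ linear forms in $n$ variables, and these are the rows of $\mathbf B$. The last variable is $x_{\rm out}$. Give each row of the $i$-th unit the weight $h^{15i}$. All these data have polynomial length and are computable in polynomial time.

**Lemma 7** For small $h$ as in Lemma 6, the sequence generated by (4) from $\mathbf 1$, with $x_0$ omitted, is a $\delta$-orbit. Moreover, $\|x_0-1\|_1\le1/4$.

*Proof:* A variable occurs only in the rows of its own unit and of later units. Its nonzero coefficients in its own unit are at least $h^8$, and all coefficients are at most 1. Hence the later rows carry a total weight $\sum\pi_{ij}$ of at most $\theta=mh^7$. After normalization, the weights on the rows of its own unit are those used in (6) and (7).

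Let $u_k=|x_0^k-1|$. Let $w_k$ be the largest value of $|s^k-1|$ over the rows outside unit 0, evaluated with $x_0$ replaced by 1. Every entry of $\mathbf B\mathbf v^k$ is within $u_k+w_k$ of 1.

Suppose that $u_k\le1/4$ and $w_k\le1/2$. Dropping the later rows and normalizing changes the logarithm of the mean in (4) by at most $C\theta(u_k+w_k)$. Replacing $x_0$ by 1 changes it by at most $Cu_k$. Therefore (6) and (7) hold with

$$|\zeta^k|\le Cu_k+C\theta(u_k+w_k).\tag{14}$$

The row of unit 0 alone would reset $x_0$ to 1, so

$$u_{k+1}\le C\theta(u_k+w_k).\tag{15}$$

We prove by induction on $k_0$ that $\sum_{k\le k_0}u_k\le1/4$ and that $\sum_{k<k_0}|\zeta^k|\le\delta$ for each variable. This is clear for $k_0=0$. If it holds for $k_0$, the sequence up to step $k_0$ extends to a $\delta$-orbit by setting all later perturbations to zero. Lemma 6 gives $w_k\le1/2$ for $k\le k_0$ and $\sum_{k\le k_0}w_k\le mh^{-2}$. Summing (15) and then (14), we obtain

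$$\sum_{k\le k_0+1}u_k\le Cm^2h^5,\qquad\sum_{k\le k_0}|\zeta^k|\le Cm^2h^5.$$

Both are at most $h^3$ for small $h$, which completes the induction. □

By Lemmas 5–7, every variable stays at least $1/4$ and converges, and every row tends to 1. All variables other than $x_{\rm out}$ stay at most 2, and Lemma 6 gives the two bounds on the limit of $x_{\rm out}$. This proves Theorem 2.

## 5. Proof of Theorem 3

The substitution $v_i\mapsto c_iv_i$ preserves (3), $D$, $W$, $M$ and $R$, so we assume $\mathbf c=\mathbf 1$. In this section we write

$$\mathbf g^k=\mathbf A\mathbf v^k-\mathbf 1,\qquad\mathbf d^k=\mathbf v^{k+1}-\mathbf v^k,\qquad\phi_k=F(\mathbf v^k)-F^*,$$

$$E_k=\sum_iv_i^{k+1}(g_i^k)^2,\qquad Q_k=(\mathbf d^k)^{\mathrm T}\mathbf A\mathbf d^k.$$

With $\mathbf V=\mathrm{diag}(\mathbf v^{k+1})$, we have $\mathbf d^k=-\mathbf V\mathbf g^k$. The inequality of Lee and Seung [2] states that $\mathbf A\preceq\mathrm{diag}((\mathbf A\mathbf v)_i/v_i)$ for symmetric, entrywise nonnegative $\mathbf A$ and $\mathbf v>\mathbf 0$. Here it gives $\mathbf A\preceq\mathbf V^{-1}$. Hence $\mathbf A\mathbf V\mathbf A\preceq\mathbf A$, $Q_k\le E_k$, and

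$$\phi_k-\phi_{k+1}=E_k-Q_k/2\ge E_k/2.\tag{16}$$

The first lemma is a standard estimate of the type found in [7].

**Lemma 8** We have $\phi_k\le R/(k+1)$ and $D(\mathbf u,\mathbf v^k)\le R$ for all $\mathbf u\in S$. The sequence converges to a point of $S$.

*Proof:* By $\log(1+g)\le g$ and convexity,

$$D(\mathbf u,\mathbf v^k)-D(\mathbf u,\mathbf v^{k+1})\ge(\mathbf g^k)^{\mathrm T}(\mathbf v^{k+1}-\mathbf u)\ge\phi_k-E_k.$$

By (16), $D(\mathbf u,\mathbf v^k)+2\phi_k$ decreases by at least $\phi_k$ at step $k$. Since $\phi_k$ is nonincreasing, both bounds follow.

The sequence is bounded because $v_i^{k+1}\le1/A_{ii}$. Any limit point $\mathbf u$ lies in $S$. For this $\mathbf u$, the decreasing quantity tends to zero, so $\mathbf v^k\to\mathbf u$. □

**Lemma 9** For $k\ge1$,

$$\sum_{l\ge k}\|\mathbf g^{l+1}-\mathbf g^l\|_\infty\le26(1+WR)^{3/4}k^{-1/4}.$$

*Proof:* For $\mathbf u\in S$, optimality gives $\mathbf A\mathbf u\ge\mathbf 1$ and $(\mathbf v^l-\mathbf u)^{\mathrm T}\mathbf A(\mathbf v^l-\mathbf u)\le2\phi_l$. By the Cauchy–Schwarz inequality, $g_i^l\ge-\gamma_l$, where $\gamma_l=\sqrt{2W\phi_l}$.

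Since $\mathbf g^{l+1}=\mathbf g^l+\mathbf A\mathbf d^l$, we have, with $\mathbf V=\mathrm{diag}(\mathbf v^{l+1})$,

$$(1-\gamma_{l+1})E_{l+1}\le\sum_iv_i^{l+1}(g_i^{l+1})^2=E_l-2Q_l+(\mathbf d^l)^{\mathrm T}\mathbf A\mathbf V\mathbf A\mathbf d^l\le E_l-Q_l.\tag{17}$$

By (16) and Lemma 8, $\sum_{l\ge\lfloor k/2\rfloor}E_l\le4R/k$, and $\gamma_l\le2\sqrt{WR/k}$ in this range. Some $j$ between $\lfloor k/2\rfloor$ and $k$ therefore has $E_j\le8R/k^2$. Summing (17) over $l\ge j$ gives

$$W\sum_{l\ge k}Q_l\le\frac{8WR}{k^2}+\frac{8(WR)^{3/2}}{k^{3/2}}\le16(1+WR)^{3/2}k^{-3/2}.$$

Now $\|\mathbf g^{l+1}-\mathbf g^l\|_\infty\le\sqrt{WQ_l}$. By the Cauchy–Schwarz inequality, the terms with $k\le l<2k$ sum to at most $4(1+WR)^{3/4}k^{-1/4}$. Adding these bounds for $k,2k,4k,\dots$ proves the claim. □

Put $\mathbf u=\mathbf v^\infty$ and $\mathbf w=\Pi(\mathbf v^k)$. The Pythagorean inequality for the entropy projection onto a convex set [18] gives

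$$D(\mathbf u,\mathbf w)\le D(\mathbf u,\mathbf v^k)-D(\mathbf w,\mathbf v^k).$$

Both points are optimal, so $\mathbf A(\mathbf u-\mathbf w)=\mathbf 0$ and $\mathbf 1^{\mathrm T}(\mathbf u-\mathbf w)=0$. Thus $\mathbf u-\mathbf w$ is orthogonal to every $\mathbf g^l$. From step $l$ to step $l+1$, the difference $D(\mathbf u,\mathbf v^l)-D(\mathbf w,\mathbf v^l)$ therefore decreases by

$$\sum_i(u_i-w_i)\big(g_i^l-\log(1+g_i^l)\big)\le\sum_iu_ig_i^l\log(1+g_i^l).$$

Here we used $0\le g-\log(1+g)\le g\log(1+g)$ for $g>-1$. Since $D(\mathbf u,\mathbf v^l)\to0$ and $D(\mathbf w,\mathbf v^l)\ge0$,

$$D(\mathbf u,\mathbf w)\le\sum_{l\ge k}\sum_{i:u_i>0}u_ig_i^l\log(1+g_i^l).\tag{18}$$

For $u_i>0$, put $\theta_i^l=\log(v_i^l/u_i)$. Then $\log(1+g_i^l)=\theta_i^l-\theta_i^{l+1}$, and both $\theta_i^l$ and $g_i^l$ tend to zero. The inequality $|\theta|\le e^\theta-\theta$ gives

$$\sum_{i:u_i>0}u_i|\theta_i^l|\le D(\mathbf u,\mathbf v^l)+M\le R+M.$$

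Summation by parts turns the right-hand side of (18) into

$$\sum_{i:u_i>0}u_i\Big(g_i^k\theta_i^k+\sum_{l\ge k}(g_i^{l+1}-g_i^l)\theta_i^{l+1}\Big)\le2(R+M)\sum_{l\ge k}\|\mathbf g^{l+1}-\mathbf g^l\|_\infty.$$

Lemma 9 now proves Theorem 3.

## 6. Conclusion

We have studied which optimal solution a multiplicative update selects when the objective function is not strictly convex. We have shown that the limit is PSPACE-hard to approximate for the update of Sha *et al.*, for its modification with $\epsilon\le1/4$, and for EMML, even on consistent nonnegative linear systems. We have also shown that, for well-scaled data, the limit of ISRA is close to the entropy projection of an early iterate. It remains open whether the limit can always be approximated in polynomial space, and whether Theorem 3 has a counterpart for matrices with negative entries.
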